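# Minimax Estimation of the Average Global Model in Federated Learning: Does the Alternative Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zheng, Long and Su (2023) measure heterogeneity in federated learning by the spread $R$ of the optimal local models around their mean, the *average global model*. They show that either FedAvg or pure local training estimates the local models at the minimax rate. We ask how well the average global model itself can be estimated. For $m$ clients with $n$ samples each and a smooth, strongly convex loss on $\mathbb R^d$, we prove that the minimax squared error is, up to constants,

$$\frac1{mn}+\min\Big\{R^2,\ \frac1n,\ \frac{d}{n\log m}+\frac d{n^2}\Big\}$$

for all $m,n,d,R$. The two baselines therefore remain optimal in high dimension, while in low dimension they, and FedProx at every regularization level, can be beaten by an unbounded factor. We also find the minimax rate for estimating the level of heterogeneity, and show that bounding the heterogeneity of every client gives a different rate from bounding its average. Our main tool is a class of algorithms that output signed measures.

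**Keywords:** Federated Learning, Data Heterogeneity, Minimax Rates, Bias Reduction, Moment Matching

## 1 Introduction

Consider $m$ clients, the $i$-th holding $n$ independent samples from a distribution $\mathcal D_i$, and put $N=mn$. Given a loss $\ell$, the optimal local models and the average global model are

$$w_i^\star=\arg\min_w \mathbb E_{Z\sim\mathcal D_i}\ell(w,Z),\qquad \bar w=\frac1m\sum_{i=1}^m w_i^\star .$$

Chen et al. (2023) assume that the $w_i^\star$ lie within distance $R$ of $\bar w$, either in mean square or uniformly. In both cases, the minimax rate for learning the local models is

$$\frac1N+R^2\wedge\frac1n. \tag{1}$$

FedAvg attains it when $R^2\lesssim 1/n$, and local training attains it otherwise.

In that theory $\bar w$ serves as a reference point, but it is also a natural target. It is the initialization closest to the clients' optima in mean square, and it is the average effect that a multi-site study would report. It generally differs from the minimizer of the pooled risk.

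How well can the server estimate $\bar w$? All $N$ samples bear on this one vector, so one might hope for the rate $1/N$. On the other hand, FedAvg aims at the wrong point, and averaging local estimates does not remove their bias, so one might expect (1) again. We show that neither guess is correct in general.

### 1.1 Main Contributions

The answer depends on

$$\Lambda=1\vee\frac{\log m\wedge n}{d},\qquad \rho^2=R^2\wedge\frac1{n\Lambda}.$$

1. Under mean-square heterogeneity, the minimax rate for $\bar w$ is $1/N+\rho^2$. There are no logarithmic gaps and no conditions relating $m,n,d,R$.
2. The minimax rate for the level of heterogeneity, whose estimation Chen et al. list as open, is $\rho^2$.
3. Under uniform heterogeneity, we determine the rate whenever $n\ge\log^2m$. It can be much smaller than $\rho^2$.
4. With Lipschitz Hessians, $\rho^2$ is replaced by $\rho^4$, up to a term exponentially small in $n$.

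### 1.2 Related Work

In their Appendix C, Chen et al. bound the distance from the global model of FedProx to $\bar w$, as a step toward personalization guarantees. At its best their bound is of order $R^2+1/N$, and they give no lower bound for $\bar w$ under heterogeneity.

For identically distributed clients with Lipschitz Hessians, Zhang et al. (2013) obtain the rate $1/N+1/n^2$ by averaging local estimates. Asi et al. (2021) estimate minimizers with small bias, but use a random number of samples that is occasionally very large. Our clients have exactly $n$. In econometrics, $\bar w$ is a mean group parameter (Pesaran and Smith, 1995), and such averages are often only partially identified (Chernozhukov et al., 2013; Beyhum et al., 2026).

The closest minimax results concern specific scalar families. Lepski et al. (1999) and Cai and Low (2011) estimate averages of absolute values of Gaussian means. Tian et al. (2017) and Vinayak et al. (2019) learn a population of coin biases, with Wasserstein rates $1/n$ and $1/\sqrt{n\log m}$. Tian et al. also treat tuples of coins, with constants depending on the dimension. Our rates for $d=1$ have the same form as those in these works, and we borrow their use of moment matching. Here, however, the local distributions and the loss are arbitrary, and the dependence on $d$ and $R$ is sharp.

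Our upper bounds are classical, but take several ideas from quantum mean estimation:

- the Fourier step of Jordan (2005) and Cornelissen et al. (2022);
- the unitary operator of Kothari and O'Donnell (2023), used in the multivariate setting by Tang (2025);
- a repetition schedule from phase estimation (Kimmel et al., 2015).

The link is that the output probabilities of query algorithms are low-degree polynomials (Beals et al., 2001). We also use the gradient-corrected local objective of Shamir et al. (2014).

### 1.3 Paper Organization

Section 2 fixes the model. Section 3 states the results and explains their proofs, and Section 4 lists what remains open. The longer proofs are in the appendices.

## 2 Problem Setup

*Notation.* We take $m\ge2$ and a closed convex parameter space $\mathcal W\subseteq\mathbb R^d$. The population and empirical risks of client $i$ are $F_i$ and $L_i$. The norm of a signed measure is its total variation. The constants $c,C$, and those hidden in $\lesssim$, depend only on the fixed numbers $0<\mu<\beta$ and $\sigma>0$ below.

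*Regularity Conditions.* We state the conditions of Chen et al. in the form in which their proofs use them.

**Assumption A.** Each $\ell(\cdot,z)$ is $\mu$-strongly convex and $\beta$-smooth on $\mathcal W$. For every $i$, we have $\nabla F_i(w_i^\star)=0$, and $\|\nabla\ell(w_i^\star,Z)\|\le\sigma$ almost surely under $\mathcal D_i$.

*Heterogeneity Conditions.* Let $R_\star^2=\frac1m\sum_i\|w_i^\star-\bar w\|^2$.

**Assumption B.** Either (a) $R_\star\le R$, or (b) $\max_i\|w_i^\star-\bar w\|\le R$.

*Evaluation Metrics.* Define

$$\mathfrak M_a=\sup_{\mathcal W,\ell}\ \inf_{\hat w}\ \sup_{\{\mathcal D_i\}}\mathbb E\|\hat w-\bar w\|^2$$

over instances satisfying A and B(a). The estimator sees all the data and knows $\ell$ and $R$. Define $\mathfrak M_b$ likewise under B(b), and let $\mathfrak H$ be the corresponding minimax value of $\mathbb E(\hat R-R_\star)^2$ under B(a).

## 3 Main Results

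### 3.1 Analyses of the Baseline Algorithms

As in Chen et al., we identify each baseline with the exact minimizer of its objective. If $\hat w$ minimizes a $\mu$-strongly convex function $f$ over $\mathcal W$, first-order optimality gives

$$\|\hat w-w\|\le\|\nabla f(w)\|/\mu\qquad\text{for all }w\in\mathcal W. \tag{2}$$

**Proposition 1 (Performance of the baselines).** *Under A and B(a), FedAvg estimates $\bar w$ with risk $O(1/N+R^2)$. The average of the local empirical minimizers has risk $O(1/n)$.*

*Proof.* Let $\xi=\frac1m\sum_i\nabla L_i(w_i^\star)$, an average of $N$ independent, centered, bounded vectors. Applying (2) at $\bar w$ gives

$$\|\hat w_{\rm FA}-\bar w\|\le(\beta R+\|\xi\|)/\mu,\qquad \mathbb E\|\xi\|^4\le3\sigma^4/N^2. \tag{3}$$

Similarly, each local minimizer satisfies $\mathbb E\|\hat w_i-w_i^\star\|^4\lesssim n^{-2}$. ∎

FedProx minimizes $\sum_i[L_i(w_i)+\frac\lambda2\|w_i-g\|^2]$. Its global model $g$ is the average of its local models, and interpolates between the two baselines as $\lambda$ ranges over $[0,\infty]$. This interpolation does not improve the rate.

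**Proposition 2 (FedProx does no better).** *Let $\mathcal W=\mathbb R$, $(\mu,\beta,\sigma)=(1,2,1)$ and $\ell(w,z)=\frac12w^2+\frac12w_+^2-wz$, and let $m$ be even. For every $\lambda\in[0,\infty]$, some instance satisfying A and B(b) has $\mathbb E(g-\bar w)^2\gtrsim R^2\wedge 1/n$.*

*Proof.* With $\bar z_i$ the local sample mean, the optimality conditions are $w_i+(w_i)_++\lambda(w_i-g)=\bar z_i$.

For $\lambda\le1$, let all samples be uniform signs, so that $\bar w=0$. Averaging the conditions and using $|w|=2w_+-w$ gives $\mathbb E\frac1m\sum_i|w_i|=-3\mathbb Eg$. The conditions also give $\sum_i|\bar z_i|\le4\sum_i|w_i|$. Hence $|\mathbb Eg|\ge\mathbb E|\bar z_1|/12\gtrsim n^{-1/2}$.

For $\lambda>1$, let $Z=R$ for half of the clients and $Z=-R$ for the rest. Then $\bar w=-R/4$, while the conditions give $g=-R/(4+3\lambda)$. ∎

### 3.2 Signed Algorithms and Upper Bounds

The server averages $m$ independent reports, so each client can accept a large variance in exchange for a small bias. The following notion organizes this exchange.

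**Definition 3 (Signed algorithm).** A *signed algorithm of cost* $K\ge1$ maps at most $K$ samples, measurably, to a signed measure $\hat\nu$ of total mass one with $\|\hat\nu\|\le e^K$. We require $\mathbb E\hat\nu$ to be a probability measure whenever the samples are i.i.d., whatever their law. A variable $Y\sim\mathbb E\hat\nu$ is called the *virtual output*.

The virtual output is never observed, but $\int f\,d\hat\nu$ is unbiased for $\mathbb Ef(Y)$. It can be far more accurate than any actual estimator.

**Proposition 4 (Virtual mean estimation).** *There is an absolute constant $C_0$ with the following property. For every $\epsilon\in(0,1]$, some signed algorithm of cost $C_0\sqrt d/\epsilon$, supported in the unit ball, satisfies $\mathbb E\|Y-\mathbb EX\|^2\le\epsilon^2$ whenever the samples obey $\mathbb E\|X\|^2\le1$.*

Each client applies this to its gradient at a pilot point, and passes the virtual output through a corrected empirical minimization. To state the resulting bounds, put

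$$r=R\wedge\sqrt{\Lambda/n},\qquad h=\log\frac{e\Lambda}{nr^2},\qquad \Lambda_R=1\vee\frac\Lambda h .$$

**Theorem 5 (Upper bounds).**

1. *For all $m,n,d,R$, we have $\mathfrak M_a\lesssim 1/N+\rho^2$ and $\mathfrak H\lesssim\rho^2$.*
2. *If $n\ge\log^2m$, then $\mathfrak M_b\lesssim1/N+r^2/\Lambda_R^2$.*

Appendices B and C contain the proofs. The bound $1/(n\Lambda)$ in Part 1 is attained without knowing $R$, using one message of $d+1$ real numbers per client.

### 3.3 Lower Bounds

**Theorem 6 (Lower bounds).** *Under the same conditions, each of the three inequalities in Theorem 5 also holds in the reverse direction.*

The proof, in Appendix A, perturbs a quadratic loss by exponentially many small bumps. Their signs are chosen by a dimension count, so that no low-degree polynomial reproduces them. Duality then gives two populations of clients with matching moments and different average models. We carry out this duality in a weighted norm, which keeps $R_\star$ of the same order as the gap between the two averages.

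### 3.4 Implications of the Main Results

*When the alternative survives.* Under B(a), the baseline rate (1) is optimal exactly when $d\gtrsim\log m\wedge n$ or $R^2\lesssim1/(n\Lambda)$. In general, an optimal strategy chooses between FedAvg and *signed* local training. The threshold for $R^2$ moves from $1/n$ to $1/(n\Lambda)$.

*The value of more clients.* For large $R$, the whole federation is only as accurate as a homogeneous one with about $\Lambda$ clients. As $m\to\infty$, the risk levels off at order $\min\{R^2,1/n,d/n^2\}$.

*The two heterogeneity conditions differ.* Take $d=1$, $R^2=1/n$ and $n\ge\log^2m$, with $m$ large.

| Estimator | Order of worst-case risk |
|---|---|
| Best-tuned FedProx, under either condition | $1/n$ |
| Minimax under B(a) | $1/(n\log m)$ |
| Minimax under B(b) | $(\log\log m)^2/(n\log^2m)$ |

The last rate is attained by running FedAvg first and debiasing locally around its output.

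### 3.5 More Implications: Smoother Losses

The role of $\Lambda$ persists with one more derivative.

**Theorem 7 (Lipschitz Hessians).** *Restrict $\mathfrak M_a$ to twice continuously differentiable losses for which each $\nabla^2F_i$ is $H$-Lipschitz in operator norm. With constants also depending on $H>0$,*

$$1/N+\rho^4\ \lesssim\ \mathfrak M_a\ \lesssim\ 1/N+\rho^4+e^{-cn}.$$

## 4 Discussion

We have determined the minimax rates for the center and the spread of a population of clients. Several questions remain.

- *Remaining regimes.* We do not determine $\mathfrak M_b$ for all $R$ when $n<\log^2m$, or whether the term $e^{-cn}$ in Theorem 7 is needed.
- *Computation and adaptation.* We make no claim that our estimators are efficiently computable, and attaining the full rates uses knowledge of $R$.
- *Specific losses.* Our hard loss depends on $m,n,d,R$. A fixed analytic loss may admit faster rates.

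## Appendix A. Proof of Theorem 6: Lower Bounds

### A.1 Weighted Moment Matching

Let $Q=[-1,1]^d$ and $c_0=1/100$.

**Lemma 8.** *There are a $c_0\sqrt d$-separated set $\mathcal N\subset Q$ and signs $(s_x)_{x\in\mathcal N}$ with the following property. Let $k\ge1$ be an integer, and let $f:\mathbb R^d\to[-1,1]$ be continuous with $f(x)=s_x$ on $\mathcal N$. Then there are probability measures $\pi_0,\pi_1$ on $kQ$, with equal moments up to total degree $kd$, such that*

$$\int\|y\|_\infty^2\,d\pi_j\le1,\qquad\int f\,d(\pi_1-\pi_0)\ge\tfrac14 .$$

*Proof.* Take $\mathcal N$ to be a maximal separated set. Comparing volumes gives $|\mathcal N|\ge(2/(c_0\sqrt{2\pi e}))^d>30^d$. Polynomials of degree at most $10d$ form a space of dimension $\binom{11d}{d}\le30^d$. So some nonzero vector $(\lambda_x)$ satisfies $\sum_x\lambda_xp_0(x)=0$ for all such polynomials $p_0$. Choose signs with $s_x\lambda_x=|\lambda_x|$. Then no such $p_0$ has $s_xp_0(x)>0$ throughout $\mathcal N$.

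Suppose a polynomial $p$ of degree at most $kd$ satisfies $|f-p|\le\frac14(1+\|y\|_\infty^2)$ on $kQ$. Fix $x\in\mathcal N$ and put $P(t)=p(tx)$. Then $s_xP(1)\ge1/2$, and $|P(t)|\le2(1+t^2)$ on $[-k,k]$.

Let $\Phi(\zeta)=\zeta+\sqrt{\zeta^2-1}$, taking the branch with $|\Phi|\ge1$, and note that $|\Phi(\zeta)|\le e^{|\zeta|}$. The Bernstein–Walsh inequality gives $|P(z)|\le2(1+k^2)|\Phi(z/k)|^{kd}$ on $\mathbb C$. Therefore

$$P(z)\,(z+\mathrm i)^{-2}\,\Phi(z/k)^{-kd}$$

is bounded and analytic in the upper half-plane, with modulus at most $2$ on the real line. The Phragmén–Lindelöf principle and conjugation yield $|P(z)|\le2(1+|z|)^2e^{d|z|}$ on $\mathbb C$.

By Cauchy's estimates on $|z|=2$, the terms of $P$ of degree above $10d$ contribute at most $18e^{2d}2^{-10d}<1/2$ to $P(1)$. The part $p_0$ of $p$ of degree at most $10d$ thus has $s_xp_0(x)>0$ on $\mathcal N$, a contradiction.

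By the Hahn–Banach theorem, there is a signed measure $\varsigma$ on $kQ$ that annihilates polynomials of degree at most $kd$ and satisfies

$$\int(1+\|y\|_\infty^2)\,d|\varsigma|\le1,\qquad\int f\,d\varsigma\ge\tfrac14.$$

Its positive and negative parts have equal mass. Add the same atom at the origin to both to obtain $\pi_1$ and $\pi_0$. ∎

### A.2 A Family of Hard Instances

**Proposition 9.** *Let $d'\le d$ and $k$ be positive integers with $K=kd'\le8n$, and let $q=enk\epsilon^2\le1/100$. Suppose that $m\ge C$, and that $K\ge n$ or $q^K\le m^{-2}$. Then $\mathfrak M_a,\mathfrak H\gtrsim\epsilon^2$ if $R\ge C\epsilon$, and $\mathfrak M_b\gtrsim\epsilon^2$ if $R\ge Ck\epsilon$.*

*Proof.* By rescaling $w$ and $\ell$, assume $\sigma=2$ and $1/\mu+1/\beta=2$, so that $\mu<1<\beta$. By giving unused coordinates the loss $w_a^2/2$, assume $d'=d$.

*Distributions.* For $y\in kQ$, define a law on the signed basis vectors by

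$$P_y(\pm e_a)=\frac{1\pm\epsilon\sqrt d\,y_a}{2d}.$$

This is valid because $\epsilon^2dk^2=Kk\epsilon^2<1$. The mean is $\theta(y)=\epsilon y/\sqrt d$, so the points $\theta(x)$, $x\in\mathcal N$, are $c_0\epsilon$-separated.

*Loss.* Let $\phi(u)=u_1(1-4\|u\|^2)_+^4$. Its first three derivatives have absolutely bounded operator norms, and $|\partial_1\phi|\le1=\partial_1\phi(0)$. Set

$$\Psi(\theta)=\tfrac12\|\theta\|^2+\kappa(c_0\epsilon)^2\sum_{x\in\mathcal N}s_x\,\phi\Big(\frac{\theta-\theta(x)}{c_0\epsilon}\Big),\qquad\ell(w,z)=\Psi^*(w)-\langle w,z\rangle,$$

where $\Psi^*$ is the convex conjugate. The bumps do not overlap. For a small constant $\kappa$, we thus have $\beta^{-1}I\preceq\nabla^2\Psi\preceq\mu^{-1}I$, and Assumption A holds with $\mathcal W$ a ball of large constant radius.

The optimal model under $P_y$ is $w(y)=\nabla\Psi(\theta(y))$. It satisfies

$$\|w(y)\|\le C\epsilon(1+\|y\|_\infty),\qquad w(y)_1=\epsilon y_1/\sqrt d+\kappa c_0\epsilon f(y),$$

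where $f(y)=\sum_xs_x\partial_1\phi((y-x)/(c_0\sqrt d))$. Apply Lemma 8 to this $f$. The means of $w(y)_1$ under $\pi_1$ and $\pi_0$ differ by at least $\Delta=\kappa c_0\epsilon/4$.

*Separation.* Under hypothesis $j$, give $\lfloor m/2\rfloor$ clients the laws $P_{y_i}$, with independent $y_i\sim\pi_j$. Give the other clients a point mass whose optimal model is $-M\epsilon e_1$, where $M$ is a large constant. Let $p=\lfloor m/2\rfloor/m$, and let $t$ be the average of $w(y_i)_1$ over the first group.

Suppose $m\ge C/\kappa^2$. By the Markov and Chebyshev inequalities, with probability at least $0.9$ the average of $\|w(y_i)\|^2$ is $O(\epsilon^2)$ and $t$ is within $\Delta/4$ of its mean. On this event,

$$\bar w_1=pt-(1-p)M\epsilon,\qquad R_\star^2=p(1-p)(M^2\epsilon^2+2M\epsilon t)+O(\epsilon^2),$$

with a remainder independent of $M$. The values of $\bar w_1$ under the two hypotheses are therefore separated by $\Delta/6$. For large $M$, those of $R_\star$ are separated by $c\epsilon$. Moreover, $R_\star\le C\epsilon$ and $\max_i\|w_i^\star-\bar w\|\le Ck\epsilon$, so these instances are admissible.

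*Indistinguishability.* The likelihood ratios of $P_y$ and $P_{y'}$ with respect to $P_0$ have inner product $1+\epsilon^2\langle y,y'\rangle$. Write $\pi=\pi_1-\pi_0$. Cauchy–Schwarz and moment matching give

$$\Big\|\int P_y^{\otimes n}d\pi\Big\|^2\le\iint(1+\epsilon^2\langle y,y'\rangle)^n\,d\pi\,d\pi\le4\sum_{K<j\le n}\binom nj(Kk\epsilon^2)^j\le4\sum_{K<j\le n}q^j\le\frac4{99m^2}.$$

The two laws of the full data are thus within total variation distance $0.11$. Threshold any estimator at the midpoint of the gap. The two error probabilities of this test sum to at least $0.89$, and to at least $0.69$ after removing the exceptional events. Under one hypothesis, with probability at least $1/3$, the instance is admissible and the estimator errs by half the gap. ∎

### A.3 Choice of Parameters

First take the loss $\frac12\|w\|^2-\langle w,z\rangle$ with $Z=\pm e_1$. Le Cam's two-point method, with a common mean of $0$ or $cN^{-1/2}e_1$, gives $\mathfrak M_a,\mathfrak M_b\gtrsim1/N$. For bounded $m$ this dominates the other terms, which are at most $1/n$. For bounded $m$, moving one client's mean by $c(R\wedge n^{-1/2})$ also gives the bound on $\mathfrak H$.

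For large $m$, put $d'=d\wedge\lceil\log m\wedge n\rceil$, so that $\log m\wedge n\le\Lambda d'\le n$. Apply Proposition 9 with $c$ small and the following parameters.

- Under B(a), take $k=\lceil\Lambda\rceil$ and $\epsilon=c\rho$. Then $q\le1/100$ and $\log m\wedge n\le K\le2n$.
- Under B(b), take $k=4\lceil\Lambda_R\rceil$ and $\epsilon=cr/k$. Then $K\le8n$ and $q\le e^2c^2he^{-h}\le e^{-h/2}/100$. Since $Kh\ge4\Lambda d'\ge4\log m$, we get $q^K\le m^{-2}$. ∎

## Appendix B. Proof of Proposition 4: Signed Algorithms

Signed algorithms compose. Suppose a second algorithm uses fresh samples and depends on a parameter $y$. Then $\hat\nu(dy)\hat\nu_y(dy')$ has mass one, the norm bounds multiply, and by independence its mean is $\mathbb E\hat\nu(dy)\,\mathbb E\hat\nu_y(dy')$. Thus costs add, and virtual outputs can be analyzed like outputs of ordinary randomized algorithms. Applying a function to a virtual output costs nothing.

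Write $\theta=\mathbb EX$, and let $g\sim N(0,I_d)$.

**Lemma 10 (Fourier step).** *Let $\kappa_g$ be a complex statistic of at most $K$ samples, jointly measurable in $g$ and the samples, with $|\kappa_g|\le e^K$. Suppose $q(g)=\mathbb E\kappa_g$ satisfies $|q(g)|\le1$ under every sampling law. For each $\tau>0$, there is a signed algorithm of cost $4K$ such that*

$$\mathbb E_g|q(g)-e^{\mathrm i\langle g,\theta\rangle/\tau}|^2\le0.01\quad\Longrightarrow\quad\mathbb P(\|Y-\theta\|\le3\tau\sqrt d)\ge3/4 .$$

*Proof.* Let $\chi$ be the square root of the density of $g$, and let $\mathcal F$ be the unitary Fourier transform. From two independent samples, form copies $\hat\psi_1,\hat\psi_2$ of $\mathcal F[\chi\kappa]$. Take the measure with density $\mathrm{Re}(\hat\psi_1\overline{\hat\psi_2})$, add an atom at zero to make its mass one, and dilate by $\tau$.

By Plancherel, its norm is at most $2e^{2K}+1\le e^{4K}$. Before dilation, its mean has density $|\psi|^2$, where $\psi=\mathcal F[\chi q]$, plus an atom of mass $1-\|\psi\|_2^2\ge0$.

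Under the hypothesis, $\psi$ is within $0.1$ in $L^2$ of a function whose squared modulus is the $N(\theta/\tau,I/4)$ density. That law gives mass at least $35/36$ to the ball of radius $3\sqrt d$ about its mean. So $|\psi|^2$ gives this ball mass at least $(\sqrt{35/36}-0.1)^2>3/4$. ∎

**Lemma 11 (Boosting).** *Suppose that for every $\epsilon\in(0,1]$ and center $y$, we have a signed algorithm of cost $B/\epsilon$. Suppose that, on a class of laws with $\|\theta\|\le1$, it satisfies $\mathbb P(\|Y-\theta\|\le\epsilon)\ge3/4$ whenever $\|y-\theta\|\le6\epsilon$. Then for every $\epsilon\in(0,1]$, some signed algorithm of cost $O(B/\epsilon)$ satisfies $\mathbb E\|Y-\theta\|^2\le\epsilon^2$ on that class.*

*Proof.* The *medoid* of a list is a member about which a ball of least radius contains more than half of the list. If more than half lie within $t$ of $\theta$, the medoid lies within $3t$ of $\theta$.

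Let $r_j=2^{-j}$ and $y_0=0$, and choose $J$ with $\epsilon/4<r_J\le\epsilon/2$. At stage $j=1,\dots,J$, run $24(J-j+1)$ copies with center $y_{j-1}$ and accuracy $r_j/3$. Let $y_j$ be their medoid, projected onto the ball $B(y_{j-1},r_{j-1})$.

If $\|y_{j-1}-\theta\|\le r_{j-1}$, Hoeffding's inequality gives $\|y_j-\theta\|\le r_j$ except with probability $e^{-3(J-j+1)}$. If the first failure is at stage $j$, the projections ensure that $\|y_J-\theta\|\le6r_j$. Hence

$$\mathbb E\|y_J-\theta\|^2\le r_J^2\Big(1+36\sum_{l\ge0}4^le^{-3(l+1)}\Big)\le4r_J^2\le\epsilon^2 .$$

The cost is at most $72Br_J^{-1}\sum_{l\ge0}(l+1)2^{-l}=O(B/\epsilon)$. ∎

*Proof of Proposition 4.* **Dimension one.** For a real random variable $u$, put $\varphi(u)=(1+\mathrm iu)/(1-\mathrm iu)$. Following Kothari and O'Donnell, consider the operator $Uf=2\mathbb E[\varphi f]-\varphi f$ on $L^2$. It is a multiplication by a phase followed by a reflection, so it is unitary. Thus $|\mathbb E[U^K1]|\le1$ under every law.

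Given independent copies $u_1,\dots,u_{K+1}$, define

$$f_0=1,\qquad f_t(\cdot)=2\varphi(u_t)f_{t-1}(u_t)-\varphi(\cdot)f_{t-1}(\cdot).$$

Then $f_K(u_{K+1})$ is unbiased for $\mathbb E[U^K1]$ and bounded by $3^K$.

Let $\bar u=\mathbb Eu$, $s^2=\mathbb Eu^2$ and $v=1-\mathrm iu$. Direct calculation gives $Uv=v+2\mathrm i\bar u$, so

$$\|Uv-e^{2\mathrm i\bar u}v\|_{L^2}\le2\bar u^2+2|\bar u|s\le4|\bar u|s.$$

Telescoping, and using $\|v-1\|_{L^2}=s$, we obtain

$$|\mathbb E[U^K1]-e^{2\mathrm iK\bar u}|\le2s(1+2K|\bar u|). \tag{4}$$

Given a center $y$ and an accuracy $\epsilon$, put

$$\tau=\epsilon/3,\qquad K=\lceil M/\epsilon\rceil,\qquad u=\frac{g(X-y)}{2K\tau},\qquad\kappa_g=e^{\mathrm igy/\tau}f_K(u_{K+1}).$$

If $\mathbb EX^2\le1$ and $|y-\theta|\le6\epsilon$, then $s\le11|g|/M$ and $2K|\bar u|\le18|g|$. For a large absolute constant $M$, (4) verifies the hypothesis of Lemma 10, with $2K$ in place of $K$. Lemma 11 completes the case $d=1$.

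**General dimension.** Put $\tau=\epsilon/(3\sqrt d)$. Apply the scalar algorithm with accuracy $\tau/800$ to $\langle g,X\rangle/40$, obtaining $\hat\nu_g$. Set $\kappa_g=\int e^{40\mathrm iy/\tau}\hat\nu_g(dy)$. Since $\mathbb E\hat\nu_g$ is a probability measure, $|q(g)|\le1$ always holds.

If $\mathbb E_X\langle g,X\rangle^2\le1600$, then $|q(g)-e^{\mathrm i\langle g,\theta\rangle/\tau}|\le1/20$. By Markov's inequality, the remaining $g$ have probability at most $1/1600$. As $1/400+4/1600<0.01$, Lemma 10 applies, at cost $O(\sqrt d/\epsilon)$. Apply Lemma 11 again, and project onto the unit ball. ∎

## Appendix C. Proofs of Upper Bounds

Split each local sample into four parts of size $n'=\lfloor n/4\rfloor$. When $n<8$, only Part 1 is needed, and we let it be the whole sample. We omit the client index where possible.

For a pilot point $a$ computed from Part 1, put $\delta=\|a-w^\star\|$ and $\theta=\nabla F(a)$. With $\tilde L$ the empirical risk on Part 2, define

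$$T(y)=\arg\min_{w\in\mathcal W}\ \tilde L(w)+\langle y-\nabla\tilde L(a),w\rangle,\qquad\zeta=\nabla\tilde L(w^\star)-\nabla\tilde L(a)+\theta.$$

By (2),

$$\|T(y)-w^\star\|\le(\|y-\theta\|+\|\zeta\|)/\mu. \tag{5}$$

Smoothness gives $\|\theta\|\le\beta\delta$, $\|\zeta\|\le2\beta\delta$ and $\mathbb E[\|\zeta\|^2\mid a]\le\beta^2\delta^2/n'$.

### C.1 Proof of Theorem 5, Part 1

FedAvg and the estimator $\hat R=0$ give the bounds involving $R^2$. It remains to attain $\eta^2=1/(n\Lambda)$.

*Local step.* Let $a$ be the local empirical minimizer on Part 1, so that $\mathbb E\delta^4\lesssim n^{-2}$. First suppose $\Lambda$ exceeds a large constant. Put

$$K=\lfloor(\log m\wedge n)/8\rfloor\asymp d\Lambda,\qquad b=\lfloor n'/K\rfloor,\qquad s=(\sigma+2\beta)/\sqrt b.$$

From Part 3, form $K$ independent averages of $b$ gradients at $a$. If $\delta\le b^{-1/2}$, each has conditional second moment at most $s^2$. Divide them by $s$, apply Proposition 4 with $\epsilon=C_0\sqrt d/K$, and push the result forward by $y\mapsto T(sy)$. Call this measure $\hat\nu$.

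Its mean $\nu$ is a probability measure. On the event $\delta>b^{-1/2}$, we have $\|sy-\theta\|\lesssim\delta$ throughout the unit ball. Thus (5) gives

$$\int\|v-w^\star\|^2d\nu\lesssim\frac{s^2d}{K^2}+\mathbb E[\delta^2;\delta>b^{-1/2}]+\frac1{n^2}\lesssim\frac d{nK}+\frac b{n^2}\lesssim\eta^2. \tag{6}$$

Also, $\hat\nu$ is supported within distance $D=C(s+\delta)$ of $w^\star$. Since $\mathbb ED^4\lesssim K^2/n^2$ and $e^{2K}/m\le e^{-6K}\le K^{-4}$,

$$\frac1m\mathbb E[\|\hat\nu\|^2D^2]\lesssim\eta^2,\qquad\frac1m\mathbb E[\|\hat\nu\|^2D^4]\lesssim\eta^4. \tag{7}$$

If $\Lambda$ is bounded, take $\hat\nu$ to be the point mass at $a$. Then (6) and (7) hold with $D=\delta+n^{-1/2}$.

*Server step.* Let $\bar\nu=\frac1m\sum_i\hat\nu_i$, and set

$$\hat w=\int v\,d\bar\nu,\qquad S=\int\|v-\hat w\|^2d\bar\nu,\qquad\hat R=\sqrt{S_+}.$$

Write $\alpha_i=\int(v-w_i^\star)\,d\hat\nu_i$ and $\gamma_i=\int\|v-w_i^\star\|^2d\hat\nu_i$, with averages $\bar\alpha$ and $\bar\gamma$. The clients are independent, (6) bounds the means, and (7) bounds the variances. So $\mathbb E\|\bar\alpha\|^2\lesssim\eta^2$ and $\mathbb E|\bar\gamma|\lesssim\eta^2$. As $\hat w-\bar w=\bar\alpha$, the first claim follows.

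Next, $S=R_\star^2+A+\bar\gamma-\|\bar\alpha\|^2$, where $A=\frac2m\sum_i\langle w_i^\star-\bar w,\alpha_i\rangle$. The same bounds give $\mathbb EA^2\lesssim R_\star^2\eta^2$. Finally,

$$|\hat R-R_\star|\le|A|/R_\star+(|\bar\gamma|+\|\bar\alpha\|^2)^{1/2},$$

where the first term is absent if $R_\star=0$. Squaring and taking expectations proves the second claim. ∎

### C.2 Proof of Theorem 5, Part 2

Part 1 suffices if $R^2\ge\Lambda/n$, and FedAvg suffices if $\Lambda_R$ is bounded. So assume $r=R\le1$ and $\Lambda_R=\Lambda/h\ge C_2$, for a large constant $C_2$. Then $d\le\log m/C_2$. Also $h\le\log m$, which implies $NR^2\ge1$.

*A common pilot.* Let $a$ be FedAvg on all the clients' first parts, with $\xi$ as in (3). On the event $\|\xi\|\le R$, a ball $\mathcal B=B(a,C_1R)$ contains every $w_i^\star$. Condition on the first parts and assume this event.

For one client, put $X=\nabla\ell(a,Z)/G$, where $G=\sigma+\beta C_1$. Then $\|X\|\le1$ and $\|\mathbb EX\|\le r_1:=\beta C_1R/G$.

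*Whitening.* Let $A$ be the average of $XX^\top+I/d$ over Part 3, so that $\operatorname{tr}A\le2$. We use the matrix Chernoff bound (Tropp, 2012): an average of $n'$ i.i.d. positive semidefinite matrices with mean $I$ and norm at most $B$ dominates $I/2$, except with probability $de^{-n'/(8B)}$.

After normalizing by $\mathbb EA$, this applies with $B=d+1$. Since $n\ge\log^2m$, we get $\mathbb EXX^\top\preceq2A$ for all clients, except with probability $m^{-2}$. Condition on the third parts and assume this event too.

*Local step.* Put $k=\lfloor c\Lambda_R\rfloor$, $K=8kd$ and $L=k/r_1$. For $\omega\in[-L,L]^d$, define

$$\chi(\omega)=\prod_{j=1}^d\frac{\cos(\pi\omega_j/2L)}{\sqrt L},\qquad\kappa(\omega)=\sum_{j=0}^K\frac{\mathrm i^j}{j!}\prod_{l=1}^j\langle\omega,A^{-1/2}\bar X_l\rangle,$$

and let $\chi=0$ elsewhere. Here the $\bar X_l$ are independent batch means from Part 4, with batches of size $\lfloor n'/2K\rfloor$. Form two independent copies $\hat\psi_1,\hat\psi_2$ of $\mathcal F[\chi\kappa]$. With $\Pi$ the projection onto $\mathcal B$, the client reports

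$$\hat v=a+\int\big(\Pi T(GA^{1/2}y)-a\big)\,\mathrm{Re}(\hat\psi_1\overline{\hat\psi_2})(y)\,dy.$$

The server outputs $\Pi(\frac1m\sum_i\hat v_i)$.

*Bias.* Let $\vartheta=A^{-1/2}\mathbb EX$. Since $\|\vartheta\|\le\sqrt d\,r_1$, we have $|\langle\omega,\vartheta\rangle|\le kd$. Taylor's theorem gives $|\mathbb E\kappa(\omega)-e^{\mathrm i\langle\omega,\vartheta\rangle}|\le e^{-K}$.

Therefore $|\mathbb E\hat\psi_1|^2$ is within $3e^{-K}$ in $L^1$ of the density of $\vartheta+V$, where $V$ has density $|\mathcal F\chi|^2$. The coordinates of $V$ are independent and centered, with variance $\pi^2/(4L^2)$ by Plancherel. Hence $\mathbb E\|A^{1/2}V\|^2\lesssim R^2/k^2$. Using (5) and $k\le\log m\le\sqrt n$,

$$\|\mathbb E\hat v-w^\star\|\lesssim R/k+R/\sqrt n+Re^{-K}\lesssim R/k.$$

*Variance.* Whitening gives

$$\mathbb E\langle\omega,A^{-1/2}\bar X_l\rangle^2\le(kd)^2+CdL^2K/n\le K^2S^2,\qquad S^2=1+\frac{Ck}{nR^2}.$$

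By Minkowski's inequality, $\mathbb E|\kappa(\omega)|^2\le(eS)^{2K}$. Plancherel and independence then give $\mathbb E\|\hat v-a\|^2\lesssim R^2(eS)^{4K}$.

Since $k\le\Lambda$, we have $\log(eS)\le Ch$. So $(eS)^{4K}\le\sqrt m$ when $c$ is small. The reports are conditionally independent, and the conditional risk is $O(R^2/k^2+R^2/\sqrt m)=O(R^2/k^2)$.

*Exceptional events.* The output always lies in $\mathcal B$. Failure of whitening therefore contributes $O(R^2/m^2)$. On the event $\|\xi\|>R$, the squared error is $O(\|\xi\|^2)$ by (3). This contributes $O(\mathbb E\|\xi\|^4/R^2)=O(1/N)$. ∎

### C.3 Proof of Theorem 7

*Lower bound.* Repeat Appendix A under B(a) with $\kappa=c\epsilon$. The third derivative of $\Psi$ is $O(\kappa/\epsilon)$. So $\nabla^2\Psi^*=(\nabla^2\Psi)^{-1}\circ\nabla\Psi^*$ has the required Lipschitz constant when $c$ is small. The gap in $\bar w_1$ is now of order $\epsilon^2$, giving risk $\Omega(\epsilon^4)$ when $m\ge C/\epsilon^2$. Otherwise, $\epsilon^4\lesssim\epsilon^2/m\lesssim1/N$.

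*Upper bound.* For bounded $n$, Proposition 1 suffices. For larger $n$, we add an approximate Newton step using Part 4.

For $v\in\mathcal W$, let $\hat g(v)$ be the empirical gradient on half of Part 4. Use the other half for independent empirical Hessians $\hat H_l$ at $v$, with batch sizes $n_l=\lceil cn/l^2\rceil$, for $l\le J=\lfloor cn\rfloor$. Define

$$x_{J+1}=0,\qquad x_l=x_{l+1}-(\hat H_lx_{l+1}+\hat g(v))/\beta,\qquad\mathsf N(v)=v+x_1.$$

Put $t=\|v-w^\star\|$, $H_v=\nabla^2F(v)$, $x^\circ=-H_v^{-1}\hat g(v)$ and $q=1-\mu/\beta$. Then

$$x_l-x^\circ=(I-\hat H_l/\beta)(x_{l+1}-x^\circ)-(\hat H_l-H_v)x^\circ/\beta.$$

Since $\hat H_l$ is independent of $(x_{l+1},x^\circ)$, we get $\|\mathbb E(x_1-x^\circ)\|\lesssim q^Jt$ and

$$\|x_1-x^\circ\|_{L^2}\le\Big(q^J+\sum_lq^{l-1}n_l^{-1/2}\Big)\|x^\circ\|_{L^2}\lesssim\frac t{\sqrt n}+\frac1n.$$

The Lipschitz Hessian gives $\|v+\mathbb Ex^\circ-w^\star\|\lesssim t^2$. Let $\xi_0=-H_{w^\star}^{-1}\hat g(w^\star)$, which is centered, has second moment $O(1/n)$, and does not depend on $v$. The vector

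$$x^\circ-\mathbb Ex^\circ-\xi_0=-H_v^{-1}\big(\hat g(v)-\hat g(w^\star)-\nabla F(v)\big)-(H_v^{-1}-H_{w^\star}^{-1})\hat g(w^\star)$$

has $L^2$ norm $O(t/\sqrt n)$. Altogether,

$$\|\mathbb E\mathsf N(v)-w^\star\|\lesssim t^2+q^{2J},\qquad\|\mathsf N(v)-\mathbb E\mathsf N(v)-\xi_0\|_{L^2}\lesssim\frac t{\sqrt n}+\frac1n. \tag{8}$$

If $R\le\eta$, output $\frac1m\sum_i\mathsf N_i(a)$, where $a$ is FedAvg on the first parts. Put $\tau^2=\frac1m\sum_i\|a-w_i^\star\|^2$. By (8), the conditional bias is $O(\tau^2+q^{2J})$ and the conditional variance is $O((1+\tau^2)/N)$. By (3), $\mathbb E\tau^4\lesssim R^4+N^{-2}$. The risk is thus $O(1/N+R^4+q^{4J})$.

If $R>\eta$, output $\frac1m\sum_i\int\mathsf N_i\,d\hat\nu_i$, with $\hat\nu_i$ from C.1. By (6) and (8), the bias is $O(\eta^2+q^{2J})$. Condition on Parts 1–3. Since $\hat\nu$ has mass one and $D\gtrsim n^{-1/2}$, Minkowski's inequality and (8) give

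$$\Big\|\int\mathsf N\,d\hat\nu-w^\star-\xi_0\Big\|_{L^2}\lesssim\|\hat\nu\|D^2.$$

By (7), the variance of the output is $O(1/N+\eta^4)$. ∎
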